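# Size-Independent Stability of Rotation-Invariant Models with Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much stability a 3D point cloud model must give up in order to be rotation invariant, when a perturbation may replace some of the $n$ points by outliers. Union bounds over alignments give guarantees that degrade with $n$. We show that the cost depends only on $r$, the largest number of points on one circle. Our tool is a counting theorem: labeling a constant number of random points leaves only $O(r)$ possible poses on average, in every cloud of every size. It follows that pooling over subsets of $\log_2 r+O(1)$ points separates, with constant margin, any two clouds that differ in half of their points. The leading term is sharp. We also construct a randomized canonicalization with Lipschitz constant $O(\log r)$, and conclude that the optimal distortion of an invariant representation in $L^1$ is $\Theta(\log r)$. The counting theorem behind these results answers the one-percent problem of Becker and Breuillard for $2\times2$ matrices in characteristic zero, with polynomial bounds.

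## 1. Introduction

Rotation-invariant models are widely used for molecules, materials and shapes. Two designs are common. **Pooling** averages an invariant feature over small subsets of points, as in the atomic cluster expansion (Drautz, 2019). **Canonicalization** moves the input to a standard pose before applying an arbitrary network (Kaba et al., 2023). In both designs, similar inputs should receive similar representations, and dissimilar inputs should stay apart. Finding the distortion that invariance forces is a central problem of bi-Lipschitz invariant theory (Cahill et al., 2024). For point clouds, the main concern is whether the distortion must grow with the number of points. We settle this question for the distance that counts replaced points, which models outliers and substitutions.

A simple example shows the difficulty. Suppose we canonicalize by aligning the two points farthest from the center with the coordinate axes. One outlier can then move all $n$ points. Random anchor points are unlikely to be outliers, but they cause a second problem. The same anchor shape may occur in many places, and an invariant rule cannot tell the occurrences apart by their shape. A union bound over alignments needs about $\log n$ anchors. To do better, one must understand the *partial symmetries* of an arbitrary cloud, meaning the rotations that map, say, one percent of it into itself. In group-theoretic form, this is an open problem of Becker and Breuillard (2025, Section 1.5.7), who single out free groups as an already challenging case.

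Our labeling of points echoes the labeling trick of Wang, Li and Zhang (2025). They distinguish a few target nodes, describe everything else relative to them, and restore invariance by pooling over the labeled subsets. In a point cloud, two labeled points form a frame. Labeling therefore turns a question about points into a question about a finite subset of the rotation group. We solve the latter, and deduce that a constant number of random labels determines the pose up to $O(r)$ choices on average (Theorem 7).

This has three consequences. The first is the sharp subset size for stable pooling (Theorem 8). The second is an optimal canonicalization, which resolves the remaining choices with noisy zero-one labels (Theorem 10). The third is the answer to the one-percent problem in dimension two and characteristic zero (Corollary 12).

## 2. Preliminaries

This section defines the distance between clouds and two notions of stability. The letters $c,C$ and the symbols $\lesssim$, $O$, $\Omega$, $\Theta$ refer to absolute constants.

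### 2.1 Point Clouds and Edit Distance

Positions are measured from a fixed center, such as the central atom of an atomic environment.

**Definition 1.** A **cloud** is a finite set $X\subset\mathbb R^3\setminus\{0\}$ with no two points on the same ray from the origin. For $r\ge2$, $\mathcal X_{n,r}$ is the set of $n$-point clouds with at most $r$ points on any circle. The **edit distance** is
$$d(X,Y)=\min_{g\in SO(3)}|gX\setminus Y|/n .$$

### 2.2 Stable Representations

The *type* of a tuple of points is its orbit under $SO(3)$. Let $D_k(X)$ be the law of the type of a uniformly random tuple of $k$ distinct points of $X$.

**Definition 2.** An **order-$k$ pooling feature** is the average over these tuples of a rotation-invariant function with values in $[0,1]$. The **margin** $M_k(X,Y)$ is the largest difference between the values of such a feature on $X$ and $Y$. It equals the total variation distance between $D_k(X)$ and $D_k(Y)$.

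**Definition 3.** A **randomized canonicalization** is a random map $\kappa$ such that $\kappa(X)$ is a rotation of $X$ and $\kappa(gX)=\kappa(X)$ for all rotations $g$. It is **$L$-Lipschitz** if $\mathbb E|\kappa(X)\setminus\kappa(Y)|/n\le L\,d(X,Y)$ for all $X,Y$.

The random seed is shared by all inputs. The inequality $|\kappa(X)\setminus\kappa(Y)|/n\ge d(X,Y)$ always holds. Hence the indicator of $\kappa(X)$, viewed as a function of the seed, is an invariant embedding into $L^1$ with distortion at most $L$.

## 3. The Limitation of Invariant Models on Circles

We first identify an obstacle that no model can avoid. Points on a circle can store a binary word, which rotations shift cyclically.

**Proposition 4.** *Let $r\ge8$ and let $n$ be any multiple of $r$.*

1. *Every invariant embedding of $(\mathcal X_{n,r},d)$ into $L^1$ has distortion $\Omega(\log r)$.*
2. *Fix $\eta>0$ and let $k\le(1-\eta)\log_2 r$. There are $X,Y\in\mathcal X_{n,r}$ with $d(X,Y)\ge\frac12-o(1)$ and $M_k(X,Y)=o(1)$, as $r\to\infty$.*

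The first part is a direct consequence of a theorem of Khot and Naor (2006). The rest of the paper shows that circles are the only obstacle. All proofs are in the appendix.

## 4. Labeling for Point Clouds

### 4.1 Definition of the Labeling

**Definition 5.** A **$k$-labeling** of $X$ is a tuple $P$ of $k$ distinct points of $X$, in which the $i$-th point receives label $i$. A **copy** of $P$ in a cloud $Y$ is a rotation $g$ with $gP\subset Y$.

For $k\ge3$, the labeled points do not lie on one line through the origin. So the number of copies of $P$ in $X$ is finite. It measures how much of the pose is left undetermined by the shape of the labeled points.

### 4.2 How the Labels Fix the Pose

Rotations act on the Riemann sphere as elements of $G=PGL_2(\mathbb C)$. A *pencil* is a set $\{g\in G:ga=b\}$, where $a,b$ are points of the sphere. Any two rotations in a pencil differ by a rotation about the axis through $a$.

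**Theorem 6.** *There is a constant $c_0$ with the following property. Let $F$ be a finite nonempty subset of a set on which $G$ or $SO(3)$ acts freely, and let $0<\delta\le\frac12$. Then the group elements $g$ with $|gF\cap F|\ge\delta|F|$ are covered by at most $\delta^{-c_0}$ pencils.*

The bound does not involve $|F|$. Applying it to labeled pairs gives our main counting result.

**Theorem 7.** *There are an integer $c\ge2$ and a constant $C$ such that the following holds for all $X,Y\in\mathcal X_{n,r}$ and $c<k\le n$. The expected number of copies in $Y$ of a uniformly random $k$-labeling of $X$ is at most*
$$Cr\,(1-d(X,Y))^{k-c}.$$

Taking $Y=X$ shows that $c+1$ labels leave $O(r)$ poses on average. The regular $r$-gon shows that the factor $r$ is necessary.

### 4.3 Expressivity of Subset Pooling

**Theorem 8.** *For all $X,Y\in\mathcal X_{n,r}$ and $c<k\le n$,*
$$1-Cr\,(1-d(X,Y))^{k-c}\le M_k(X,Y)\le k\,d(X,Y).$$

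Thus order $O(\varepsilon^{-1}\log r)$ separates clouds at distance $\varepsilon$ with margin $0.99$. At distance $\frac12$, order $\log_2r+O(1)$ suffices, and Proposition 4 shows that the leading term cannot be improved. When $r$ is bounded, one order works for clouds of all sizes.

## 5. Labeling for Canonicalization

The order in Theorem 8 depends on the distance that we want to resolve. We now construct one representation that works at all distances.

### 5.1 Canonicalization Design

We use *correlated sampling*, a standard way to sample from many distributions with one seed so that close distributions usually give the same sample. It is recalled in Appendix A.3.

**Definition 9 (Labeling canonicalization).** Let $k=c+2$, and fix a representative $Q_\tau$ of each type $\tau$ of $k$-tuple.

1. (*Anchor labels.*) Draw $\tau$ from $D_k(X)$ by correlated sampling. Let $H_X=\{g:Q_\tau\subset gX\}$, and let $\mu$ be the law of the pose $gX$ for uniform $g\in H_X$.
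2. (*Noisy zero-one labels.*) Consider the following experiment with a hidden pose $A\sim\mu$. Each location $p\in\mathbb R^3$ is queried at the times of an independent Poisson process of rate $1/n$. Each answer is $\mathbf 1[p\in A]$, flipped independently with probability $\frac13$. Generate the transcript on the time blocks $(0,1],(1,2],(2,4],\dots$, drawing each block by correlated sampling from its law given the earlier blocks. Output the pose that the transcript reveals.

By the law of large numbers, the transcript reveals a unique pose almost surely. Both steps depend only on the orbit of $X$. If $n<k$, we choose an arbitrary representative of each orbit instead.

The noise is what makes the second step stable. A single answer changes each posterior probability by a factor of at most two, so a query that hits an outlier has limited influence.

### 5.2 Canonicalization Stability

**Theorem 10.** *For all $n$ and $r$, the labeling canonicalization is $O(\log r)$-Lipschitz on $\mathcal X_{n,r}$.*

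Combining this with Proposition 4 determines the cost of invariance.

**Corollary 11.** *The best Lipschitz constant of a randomized canonicalization of $\mathcal X_{n,r}$ and the best distortion of an invariant embedding into $L^1$ are both $O(\log r)$. Both are $\Theta(\log r)$ when $r\ge8$ divides $n$.*

## 6. The One-Percent Problem

Let $\mu$ be a probability measure on a countable linear group $\Gamma$, and let $\lambda(\mu)$ be convolution by $\mu$ on $\ell^2(\Gamma)$. Becker and Breuillard (2025) ask whether $\|\lambda(\mu)\|\ge\varepsilon$ forces some coset of an amenable subgroup to have mass bounded below in terms of $\varepsilon$ and the dimension alone.

**Corollary 12.** *Let $\Gamma\le GL_2(K)$ with $K$ of characteristic zero. If $\|\lambda(\mu)\|\ge\varepsilon$, then some coset of a solvable subgroup of $\Gamma$ has mass at least $\frac12(\varepsilon/8)^{2c_0+2}$.*

This covers all countable free groups. It does not cover higher dimensions or positive characteristic.

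## 7. Related Work

Dym, Lawrence and Siegel (2024) show that continuous deterministic canonicalization is impossible for rotations, and propose weighted frames instead. Cahill et al. (2024) study bi-Lipschitz embeddings of orbit spaces. Sverdlov, Rosen and Dym (2025) and Sanchez et al. (2026) give stability results for point clouds. These works measure displacements of coordinates, so their guarantees are not directly comparable with ours. The closest earlier result for our distance is the lower bound of Khot and Naor (2006) for cyclic shifts.

Pozdnyakov et al. (2020), Nigam et al. (2024), and Domina and Ceriotti (2026) study whether pooled features of a given order are injective. Nigam et al. also use two tagged atoms as a frame. Our question is different, since injective features can have a margin that vanishes as $n$ grows.

For $n$ points on a sphere, incidence bounds of Guth–Katz type give $O(n/\delta^2)$ rotations with overlap $\delta$ (Guth and Katz, 2015; Rudnev and Selig, 2016). Murphy (2019) studies partial symmetries through approximate groups. The closest size-independent result is the uniform spectral gap of Becker and Breuillard (2025), which treats overlaps close to one. Theorem 6 treats every overlap.

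Like Becker and Breuillard, we rely on the product formula and on the height gap theorem of Breuillard (2011). Our sampling argument follows the idea of Croot and Sisask (2010). The entropy estimate in Lemma 18 is a form of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). The Poisson form of correlated sampling appears in Angel and Spinka (2019) and Li and Anantharam (2021).

## 8. Conclusions

We showed that a constant number of random labels fixes the pose of a 3D cloud up to an ambiguity controlled by its circles. Consequently, under replacement of points, the cost of rotation invariance is $\Theta(\log r)$ however large the cloud is. The results have two limitations. Points must match exactly, so coordinate noise is not covered. The constants are also very large, so the constructions establish what is possible and are not practical algorithms.

## Appendix A. Proofs

### A.1 Proof of Theorem 6

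Put $N=|F|$. Call $g$ *rich* if $|gF\cap F|\ge\delta N$. Call a subset of $G$ *generic* if no three of its elements lie in one pencil. Both properties are preserved by inversion.

Two distinct elements lie in at most two common pencils. If $A$ is a maximal generic set of rich elements, then $|A|^2$ pencils therefore cover all rich elements. It suffices to prove $|A|\le\delta^{-O(1)}$.

**Setup.** Since the action is free, we may regard $F$ as a subset of $G\times I$, with the group acting on the first factor. Lift all elements to $SL_2(\mathbb C)$. Three elements $g_1,g_2,g_3$ lie in a pencil exactly when $a=g_2^{-1}g_1$ and $b=g_3^{-1}g_1$ share an eigenvector, that is, when $\det(ab-ba)=0$.

The incidences $gy=x$, distinctness and genericity are polynomial equations and inequations over $\mathbb Q$. By the Nullstellensatz, we may assume that all entries of $F$ and $A$ lie in a number field $K$ containing $\sqrt{-1}$.

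Give each place $v$ the weight $w_v=[K_v:\mathbb Q_v]/[K:\mathbb Q]$. Let $V$ be a finite set of places, including the archimedean ones, outside which all entries are integral. For $v\in V$, let $S_v$ be the space of norms on $K_v^2$ up to scaling. We take Hermitian norms at archimedean places and ultrametric norms elsewhere. The distance $d_v$ between two norms is the logarithm of their largest ratio divided by their smallest ratio. We use three known facts.

* **Geometry.** $S_v$ is hyperbolic 3-space or a Bruhat–Tits tree, so it is a complete CAT(0) space. Any two norms have a common orthogonal basis. For $a\in SL_2(K_v)$, the operator norm at $p\in S_v$ is $\|a\|_p=e^{d_v(p,ap)/2}$.
* **Walls** (Robertson, 1998; Cherix et al., 2004). There are a measure space $\Omega_v$ with a measure-preserving action of $SL_2(K_v)$ and an equivariant map $p\mapsto\mathbf 1_p$ into $\{0,1\}$-valued functions, such that $d_v(p,q)=\|\mathbf 1_p-\mathbf 1_q\|_1$. A *wall* $\omega\in\Omega_v$ *separates* $p$ from $q$ if $\mathbf 1_p(\omega)\ne\mathbf 1_q(\omega)$.
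* **Height gap** (Breuillard, 2011). There is an absolute $\varepsilon_0>0$ such that $\sum_vw_v\log R_v(\Sigma)\ge\varepsilon_0$ whenever a finite $\Sigma\subset SL_2(K)$ generates a group that is not virtually solvable. Here $R_v$ is the joint spectral radius at $v$, and the sum is over all places.

Let $S=\prod_{v\in V}S_v$. In this subsection, $d$ denotes the metric $\sum_vw_vd_v$. Let $(\Omega,m)$ be the disjoint union of the $\Omega_v$, with measures scaled by $w_v$. Fix a point $*\in S$, and write $y*$ for its image under the group coordinate of $y\in F$. For $B\subset A$, define
$$\operatorname{rad}(B)=\inf_{o,o'\in S}\ \max_{g\in B}d(go,o').$$

**Lemma 13.** *Let $B\subset A$ with $|B|\ge61$, and suppose $d(go,o')\le\rho$ for all $g\in B$. Then $\rho\ge\varepsilon_0/61$. For distinct $g_1,g_2,g_3\in B$ and any $x\in S$, the walls separating $o$ from all three points $g_i^{-1}x$ have measure at most $K_0\rho$, where $K_0$ is absolute.*

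*Proof.* A virtually solvable subgroup of $G$ fixes a point, preserves a pair of points, or has order at most 60. So its cosets contain no generic set of size 61. Apply the height gap to $\Sigma=g_1^{-1}B_0$, where $g_1\in B_0\subset B$ and $|B_0|=61$. Each $s\in\Sigma$ satisfies $\sum_{v\in V}w_v\log\|s\|_{o_v}\le\rho$, and $R_v=1$ outside $V$. Hence $\varepsilon_0\le61\rho$.

For the second claim, put $x_i=g_i^{-1}x$, $a=g_2^{-1}g_1$ and $b=g_3^{-1}g_1$. Fix $v$ and let $\rho_v=\max_id_v(g_io,o')$. Then $a$ and $b$ have norm at most $e^{\rho_v}$ at $o_v$. Let $t_v$ be the unweighted measure of the relevant walls in $\Omega_v$, and let $\ell=d_v(o,x_1)$. Since $x_2=ax_1$,
$$t_v\le\tfrac12\big(d_v(o,x_1)+d_v(o,x_2)-d_v(x_1,x_2)\big)\le\ell+\rho_v-\tfrac12d_v(x_1,ax_1).$$

Choose a common orthogonal basis $\xi,\zeta$ for the norms $o$ and $x_1$. Scale the norms so that they agree on $\zeta$ and $\|\xi\|_{x_1}=e^{-\ell}\|\xi\|_o$. Write $a\xi=\alpha\xi+\eta$ with $\eta\in K_v\zeta$. Then $|\alpha|_v\le e^{\rho_v}$ and
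$$\|\eta\|_o\le\|a\xi\|_{x_1}\le e^{d_v(x_1,ax_1)/2-\ell}\|\xi\|_o\le e^{\rho_v-t_v}\|\xi\|_o .$$
The same bounds hold for $b\xi=\beta\xi+\eta'$. Now
$$(ab-ba)\xi=\beta\eta+a\eta'-\alpha\eta'-b\eta .$$
Hadamard's inequality gives $|\det(ab-ba)|_v\le8e^{4\rho_v-t_v}$ at archimedean places, and the same bound without the factor 8 elsewhere.

The determinant is nonzero and is integral outside $V$. The archimedean weights sum to one, and $\sum_vw_v\rho_v\le3\rho$. So the product formula gives $\sum_vw_vt_v\le12\rho+\log8$. The first claim absorbs the additive constant. ∎

Define the *popular set* of $B$ by
$$U(B)=\{y\in F:\ gy\in F\text{ for at least }\delta|B|/4\text{ elements }g\in B\}.$$
Counting incidences gives $|U(B)|\ge\delta N/2$. For nonempty $W\subset F$, let $q_W(\omega)$ be the fraction of $y\in W$ for which $\omega$ separates $o$ from $y*$. Put $K_1=64K_0$.

**Lemma 14.** *In the setting of Lemma 13, let $U=U(B)$.*

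1. *If $W\subset U$, $|W|\ge\lambda N$ and $\theta^2\lambda\delta|B|\ge64$, then $m\{q_W\ge\theta\}\le K_1\theta^{-3}\rho$.*
2. *If $u\in SL_2(K)$, $|U\cap uU|\ge\lambda N$ and $\lambda\delta|B|\ge256$, then $d(uo,o)\le16K_1\rho$.*

*Proof.* Let $E=\{q_W\ge\theta\}$. Its measure is finite, and we may assume it is positive. Call $y\in W$ *deep* if at least a $\theta/2$ fraction of $E$ separates $o$ from $y*$. At least $\theta|W|/2$ elements are deep.

Count the pairs $(y,g)$ with $y$ deep, $g\in B$ and $gy\in F$. For some $x\in F$, there are $h\ge\theta\lambda\delta|B|/8$ elements $g\in B$ such that $g^{-1}x$ is deep. Let $j(\omega)$ be the number of the corresponding $h$ points that $\omega$ separates from $o$. The mean of $j$ on $E$ is at least $h\theta/2\ge4$. By convexity, the mean of $j(j-1)(j-2)\ge(j-2)_+^3$ is at least $(h\theta/4)^3$. Summing Lemma 13 over ordered triples gives $m(E)(h\theta/4)^3\le h^3K_0\rho$, which proves part 1.

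For part 2, take $W=U\cap uU$. A wall $\omega$ separating $o$ from $uo$ satisfies $q_W(\omega)\ge\frac12$ or $q_{u^{-1}W}(u^{-1}\omega)\ge\frac12$. Apply part 1 to $W$ and to $u^{-1}W$. ∎

**Lemma 15.** *There is an equivariant map $f\mapsto z(f)\in S$, defined on functions with $R(f):=\inf_p\|f-\mathbf 1_p\|_1<\infty$, such that*
$$d(z(f),z(f'))\le9\sqrt{e(R(f)+e)},\qquad e=\|f-f'\|_1 .$$

*Proof.* By Cauchy–Schwarz it suffices to treat one place. Put $R=R(f)$, $\Phi(p)=\|f-\mathbf 1_p\|_1$, and
$$\Psi(q)=\sup_p\big(d(q,p)^2-4\Phi(p)^2\big).$$
From $|\Phi(p)-\Phi(q)|\le d(p,q)\le\Phi(p)+\Phi(q)$ we obtain
$$(\Phi(q)-R)^2-4R^2\le\Psi(q)\le2\Phi(q)^2-2R^2 .$$
By the CAT(0) inequality, $\Psi$ is strongly convex, and it is lower semicontinuous. It has a unique minimizer $z=z(f)$, and $\Psi(q)\ge\Psi(z)+d(q,z)^2$. The displayed bounds give $\Psi(z)\le0$, and hence $\Phi(z)\le3R$.

Use primes for the objects attached to $f'$, and put $t=3R+4e$. Both $\Phi$ and $\Phi'$ are at most $t$ at $q\in\{z,z'\}$. For such $q$, points with $\Phi(p)>2t$ contribute less than $-6t^2$ to the supremum, whereas $p=q$ contributes at least $-4t^2$. So those points can be ignored. On the other points, $4\Phi'(p)^2\le4\Phi(p)^2+20te$. By symmetry, $|\Psi(q)-\Psi'(q)|\le20te$.

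Adding the two strong convexity inequalities gives $d(z,z')^2\le20te\le80e(R+e)$. ∎

**Lemma 16.** *There is an absolute $c_1$ such that every $B\subset A$ with $|B|\ge\delta^{-20}$ has a subset of size at least $\delta^{c_1}|B|$ and radius at most $\operatorname{rad}(B)/2$.*

*Proof.* Choose $o,o'$ that satisfy the hypothesis of Lemma 13 with $\rho=2\operatorname{rad}(B)>0$. Put $U=U(B)$, $U'=U(B^{-1})$ and $W_g=U\cap g^{-1}U'$. There are at least $\delta|B|N$ incidences $gy=x$ with $x,y\in F$. At most $\delta|B|N/4$ have $y\notin U$, and likewise for $x\notin U'$. Hence at least $\delta|B|/4$ elements $g$ satisfy $|W_g|\ge\delta N/4$. Keep only these elements.

Let $\chi$ be $0$ on $[0,\frac13]$, $1$ on $[\frac23,1]$, and linear in between. Define
$$f_W=\chi\Big(\frac1{|W|}\sum_{y\in W}\mathbf 1_{y*}\Big).$$
Then $f_{gW}=gf_W$ and $|f_W-\mathbf 1_o|=\chi(q_W)$.

Fix $W\subset U$ with $|W|\ge\delta N/4$. Lemma 14 applies to $W$ and to $U$ for every $\theta\ge\delta/12$. In particular, $R(f_W)\le27K_1\rho$. Let $\Omega_0=\{q_U\ge\delta/12\}$. Outside $\Omega_0$ we have $q_W\le\frac13$, so $f_W=\mathbf 1_o$ there. Moreover,
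$$m\{\omega\in\Omega_0:q_W(\omega)\ge\theta\}\le K_1\theta^{-3}\rho\quad\text{for all }\theta>0. \tag{1}$$
For $\theta<\delta/12$, this follows from the bound on $m(\Omega_0)$.

For $\mathbf y\in F^s$, let $\hat f_{\mathbf y}$ equal $\chi(\frac1s\sum_i\mathbf 1_{y_i*})$ on $\Omega_0$ and $\mathbf 1_o$ elsewhere. This definition does not involve $W$. If $\mathbf y$ is uniform in $W^s$, the expected error at any wall is at most $2/\sqrt s$. At a wall with $q_W\le\frac13$, it is also at most $(8q_W)^{s/3}$, by a union bound. Splitting at $q_W=\frac1{16}$ and using (1),
$$\mathbb E\|\hat f_{\mathbf y}-f_W\|_1\le K_1\rho\Big(\frac{8192}{\sqrt s}+\sum_{j\ge4}2^{3j+3}\,2^{(3-j)s/3}\Big).$$

Fix an absolute $\varepsilon>0$ with $9\sqrt{4\varepsilon(27K_1+4\varepsilon)}\le\frac14$. Then fix an absolute $s$ for which the last display is at most $\varepsilon\rho/2$. By Markov's inequality, at least a $(\delta/4)^s/2$ fraction of $F^s$ approximates $f_W$ within $\varepsilon\rho$. The same holds for subsets of $U'$, with base point $o'$.

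By averaging, there is one pair of samples that approximates both $f_{W_g}$ and $f_{gW_g}$ for at least a $(\delta/4)^{2s}/4$ fraction of the kept elements $g$. Let $g_0$ be one of these elements, and put $f=f_{W_{g_0}}$. Each such $g$ satisfies $\|gf-g_0f\|_1\le4\varepsilon\rho$. Lemma 15 then gives $d(gz(f),g_0z(f))\le\rho/4$. ∎

**Completing the proof.** Let $M=\lceil\delta^{-28}\rceil$, $\gamma=\delta^9$ and $A_1=A$. While $|A_i|\ge M$, choose an $M$-element set $B_i\subset A_i$ of minimum radius $\rho_i$, and put
$$U_i=U(B_i),\qquad T_i=\{g\in A_i:|gU_i\cap F|\ge\gamma N\},\qquad A_{i+1}=A_i\setminus T_i .$$

*Each $T_i$ is small.* By Cauchy–Schwarz,
$$\sum_{g,g'\in T_i}|gU_i\cap g'U_i|\ge\gamma^2|T_i|^2N.$$
So for some $g$, at least $\gamma^2|T_i|/2$ elements $g'\in T_i$ satisfy $|gU_i\cap g'U_i|\ge\gamma^2N/2$. Apply Lemma 14(2) to $B_i$, with $\rho=2\rho_i$ and $u=g^{-1}g'$. It shows that these elements form a set of radius at most $32K_1\rho_i$.

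Fix an absolute $j$ with $2^j>32K_1$. If this set had at least $\delta^{-c_1j}M$ elements, then $j$ applications of Lemma 16 would give $M$ elements of $A_i$ with radius below $\rho_i$. Hence $|T_i|\le2\gamma^{-2}\delta^{-c_1j}M$.

*There are few rounds.* For $i<l$, each $g\in B_l$ satisfies $|gU_i\cap F|<\gamma N$. Counting incidences gives $|U_i\cap U_l|\le4\gamma N/\delta$. If there were $t=\lceil4/\delta\rceil\le5/\delta$ rounds, we would have
$$N\ge\Big|\bigcup_{i\le t}U_i\Big|\ge\frac{t\delta N}2-\frac{2t^2\gamma N}\delta\ge2N-50\delta^6N>N .$$
Therefore $|A|\le M+t\max_i|T_i|\le\delta^{-O(1)}$. ∎

### A.2 Proof of Theorem 7 and Theorem 8

Let $F$ consist of the ordered, linearly independent pairs from $X$, together with those from $Y$. Rotations act freely on such pairs, and $|F|\le2n^2$.

Suppose $h=|gX\cap Y|\ge\max(3,\delta n)$. A line through the origin contains at most two points of a cloud, so
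$$|gF\cap F|\ge h(h-2)\ge\delta^2|F|/6.$$
By Theorem 6, these rotations lie in at most $(6/\delta^2)^{c_0}$ pencils.

Consider one pencil $\{g:ga=b\}$. For $x$ off the axis through $a$, the map $g\mapsto gx$ is injective on the rotations in the pencil, and its image is a circle. So at most $r$ of these rotations send $x$ into $Y$. Each rotation being counted sends at least $h-2\ge\delta n/3$ off-axis points into $Y$. Hence the pencil contains at most $3r/\delta$ of them. Their total number is at most $r\delta^{-c}$ for all $\delta\le\frac12$, with an absolute integer $c\ge2$.

Write $\varphi(g)=|gX\cap Y|/n$ and $\varphi_{\max}=1-d(X,Y)$. Summing over dyadic ranges of $\varphi$, for $k>c$,
$$\sum_{g:\,|gX\cap Y|\ge3}\varphi(g)^k\le\sum_{i\ge0}r\Big(\frac{2^{i+1}}{\varphi_{\max}}\Big)^c\Big(\frac{\varphi_{\max}}{2^i}\Big)^k\le2^{c+1}r\,\varphi_{\max}^{k-c}. \tag{2}$$
A rotation $g$ is a copy of a random $k$-labeling with probability at most $\varphi(g)^k$. This probability is zero when $|gX\cap Y|<3$. This proves Theorem 7.

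For the lower bound in Theorem 8, pool the indicator that a tuple has a copy in $Y$. Its average on $Y$ is one, and Theorem 7 bounds its average on $X$. For the upper bound, align the clouds optimally. A random tuple of either cloud lies in $X\cap Y$ with probability at least $1-k\,d(X,Y)$. ∎

### A.3 Proof of Theorem 10

**Correlated sampling.** Given a reference measure $\nu$, take a Poisson process $(s_i,T_i)$ with intensity $\nu\times dt$. For a probability density $f$, output the $s_i$ that minimizes $T_i/f(s_i)$. The output has density $f$. The density of a common minimizer for $f$ and $f'$ at $s$ is
$$\Big(\int\max\Big(\frac f{f(s)},\frac{f'}{f'(s)}\Big)d\nu\Big)^{-1}\ge\frac{\min(f(s),f'(s))}{1+\mathrm{TV}(f,f')} .$$
So, given that the first output is $s$, the minimizers differ with probability at most
$$(1-f'(s)/f(s))_++\mathrm{TV}(f,f'). \tag{3}$$

In step 1 we use one independent exponential clock per type. In step 2, $\nu$ is the law of the block when the pose is empty. Every density is then positive and depends on finitely many locations. Each block uses fresh randomness.

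**Comparing two runs.** Identify sets with their indicators, and write $\|\cdot\|=\frac1n\|\cdot\|_1$. Run step 2 on two laws of $n$-point sets, with outputs $A$ and $A'$. Let $t_j=2^j$ for $j\ge0$ and $t_{-1}=0$. Let $\sigma_j$ be the transcript up to time $t_j$, with densities $f_j$ and $f'_j$ in the two runs. Write $\mathbb E_1$ for expectation under the first run and $\bar{\mathbb E}$ for expectation under the equal mixture of the two. Put
$$\epsilon_j=\frac{|f_j-f'_j|}{f_j+f'_j},\qquad e_j=\bar{\mathbb E}[\epsilon_j\mid\sigma_{j-1}]\ge\epsilon_{j-1}.$$
Let $E_j$ be the event that the minimizers first differ in block $j$. We claim that, conditionally on either entire run,
$$\Pr(E_j\mid\text{run})\le2\epsilon_j+12e_j. \tag{4}$$

To see this, let $L_j=f'_j/f_j$. Given the first run, agreement before block $j$ has probability at most $\min(1,L_{j-1})$. Also,
$$\min(1,L_{j-1})\Big(1-\frac{L_j}{L_{j-1}}\Big)_+\le(1-L_j)_++\Big(1-\frac1{L_{j-1}}\Big)_+\le u_j:=2\epsilon_j+2\epsilon_{j-1}.$$
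By (3), the probability in (4) is at most $u_j+\mathbb E_1[u_j\mid\sigma_{j-1}]$.

If $\epsilon_{j-1}\le\frac12$, the conditional density of block $j$ in the first run is at most four times that of the mixture. Then $\mathbb E_1[\epsilon_j\mid\sigma_{j-1}]\le4e_j$. If $\epsilon_{j-1}>\frac12$, this inequality is trivial. This proves (4) for the first run, and the second is symmetric.

**Lemma 17 (Changing the candidates).** *Let $(A_g)$ be a family of $n$-point sets indexed by $N$ elements. Suppose the runs use the uniform laws on two nonempty index sets, and these laws have total variation distance $w$. Then $\mathbb E\|A-A'\|\lesssim w\log(2N)$.*

*Proof.* We may assume $w>0$, so that $w\ge1/N$. Since $\bar{\mathbb E}\epsilon_j\le w$, (4) gives $\Pr(E_j)\le14w$. Block 0 therefore contributes $O(w)$.

For $j\ge1$, let $\hat A$ be the maximum likelihood member of the whole family given $\sigma_{j-1}$, with a fixed rule for ties. For a set at distance $D$ from the hidden pose, the square root of the likelihood ratio has expectation $e^{-t_{j-1}D(1-2\sqrt2/3)}$. Hence, in either run, the output is farther than $D$ from $\hat A$ with probability at most $Ne^{-t_{j-1}D/20}$. On $E_j$ the runs have the same $\hat A$, so
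$$\mathbb E\big[\mathbf 1_{E_j}\|A-A'\|\big]\le2\int_0^\infty\min\big(14w,Ne^{-t_{j-1}D/20}\big)\,dD\lesssim\frac{w\log(2N)}{t_{j-1}} .$$
Sum over $j$. If no $E_j$ occurs, the outputs agree. ∎

**Lemma 18 (Changing one point).** *Suppose the runs use uniform indices in two families $(A_g)$ and $(A'_g)$ of size $N$, where $A'_g$ is obtained from $A_g$ by replacing a point $x_g$ with a new point $y_g$. Then $\mathbb E\|A-A'\|\lesssim\log(2N)/n$.*

*Proof.* Under the mixture, the hidden pose $Z$ is determined by a uniform index $g$ and a fair choice of family. Let $m_t$ be its posterior mean at time $t$, and put
$$v(t)=\bar{\mathbb E}\|Z-m_t\|=\frac2n\sum_p\bar{\mathbb E}\big[m_t(p)(1-m_t(p))\big].$$
This function is nonincreasing and at most 2. By Pinsker's inequality, a query at $p$ gives at least $\frac29m_t(p)(1-m_t(p))$ nats of conditional information about $Z$. Queries arrive at rate $1/n$ at each location, independently of $Z$. The chain rule for mutual information gives
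$$\int_0^\infty v(t)\,dt\le9\log(2N). \tag{5}$$

Choose $J$ with $n/2<t_J\le n$, and let $j\le J$. On $E_j$ the runs share $m_{t_{j-1}}$. The triangle inequality and (4) give
$$\mathbb E\big[\mathbf 1_{E_j}\|A-A'\|\big]\le4\bar{\mathbb E}[\epsilon_jR_j]+24\bar{\mathbb E}[\epsilon_jR_{j-1}],$$
where $R_i=\bar{\mathbb E}\big[\|Z-m_{t_{j-1}}\|\mid\sigma_i\big]$. Let $R$ be either $R_j$ or $R_{j-1}$. Its mean is $v(t_{j-1})$.

Let $M$ count the queries at $x_g$ and $y_g$ up to time $t_j$, where $g$ is the hidden index. It is Poisson with mean $2t_j/n\le2$. Given $g$ and a transcript with $M=0$, the two families are equally likely. Therefore $\epsilon_j\le\Pr(M\ge1\mid\sigma_j)$.

The quantity $R$ is the mean distance between independent samples from two posteriors. Deleting one query changes each posterior probability by a factor of at most two. Let $R^0$ be the value of $R$ after deleting the $M$ queries. Then
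$$\mathbf 1_{M=0}R^0\le R\le4^MR^0.$$
Given the hidden index and family, $R^0$ is independent of $M$. It follows that
$$\bar{\mathbb E}[\epsilon_jR]\le\bar{\mathbb E}\big[\mathbf 1_{M\ge1}4^M\big]\,\bar{\mathbb E}R^0\lesssim\frac{t_j}n\,v(t_{j-1}).$$

The event that the runs agree through block $J$ contributes at most $2v(t_J)$. By monotonicity and (5),
$$\mathbb E\|A-A'\|\lesssim v(t_J)+\frac1n\sum_{j=0}^Jt_j\,v(t_{j-1})\lesssim\frac{\log(2N)}n .\qquad∎$$

**Completing the proof.** If $n<k$, every canonicalization is $k$-Lipschitz, because nonzero distances are at least $1/n$. Otherwise, align the clouds so that $|X\setminus Y|=\delta n$, where $\delta=d(X,Y)$. By (3) and Theorem 8, step 1 selects different types with probability at most $2k\delta$. This contributes $O(\delta)$.

Suppose both runs select $\tau$, and $|H_X|\ge|H_Y|$. The opposite case is symmetric. The uniform laws on $H_X$ and $H_Y$ have total variation distance $|H_X\setminus H_Y|/|H_X|$. Pass from $(gX)_{g\in H_X}$ to $(gX)_{g\in H_Y}$ by Lemma 17. Then pass to $(gY)_{g\in H_Y}$ by $\delta n$ applications of Lemma 18. The expected distance between the outputs is at most a constant times
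$$\log(2|H_X|)\Big(\delta+\frac{|H_X\setminus H_Y|}{|H_X|}\Big).$$

The map $g\mapsto g^{-1}Q_\tau$ identifies $H_X$ with the labelings of $X$ of type $\tau$. It identifies $H_X\setminus H_Y$ with those not contained in $Y$. Both runs select $\tau$ with probability at most $D_k(X)(\tau)$. Summing over $\tau$, it remains to bound
$$\mathbb E_P\big[\log(2N_P)\,(\delta+\mathbf 1[P\not\subset Y])\big],$$
where $P$ is a uniform $k$-labeling of $X$ and $N_P$ is its number of copies in $X$.

Condition on any one entry of $P$. A rotation $g$ is then a copy with probability at most $(|gX\cap X|/n)^{k-1}$. Since $k-1>c$, (2) shows that the conditional mean of $N_P$ is $O(r)$. By Jensen's inequality, the conditional mean of $\log(2N_P)$ is $O(\log r)$. Each of the $k$ entries lies outside $Y$ with probability $\delta$. So the last display is $O(\delta\log r)$. ∎

### A.4 Proof of Proposition 4

For a word $w\in\{0,1\}^{\mathbb Z_r}$, let
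$$X_w=\{(\cos(2\pi j/r),\ \sin(2\pi j/r),\ 2l-1+w_j):\ j\in\mathbb Z_r,\ 1\le l\le n/r\}.$$
A circle that is not horizontal meets the cylinder in at most four points, so $X_w\in\mathcal X_{n,r}$.

Different heights have different norms, so a rotation can only match points of equal height. A rotation that moves $(0,0,1)$ matches at most two points at each height. Let $d_{\rm cyc}$ be the normalized Hamming distance modulo cyclic shifts. Then
$$\min\big(d_{\rm cyc}(w,w'),\,1-4/r\big)\le d(X_w,X_{w'})\le d_{\rm cyc}(w,w').$$
Khot and Naor (2006) prove that the cube $\{0,1\}^r$ modulo cyclic shifts requires distortion $\Omega(\log r)$ in $L^1$. This gives part 1.

For part 2, take $w,w'$ independent and uniform. By Hoeffding's inequality, $d(X_w,X_{w'})\ge\frac12-o(1)$ with probability $1-o(1)$.

Fix $k$ index pairs $(j,l)$ that involve $k'\le k$ distinct values of $j$. Shift these values by a uniform element of $\mathbb Z_r$, and read the corresponding $k'$ bits of $w$. The bits and the fixed indices determine the type of the shifted tuple. Each shift overlaps at most $k^2$ shifts. So, over the choice of $w$, the frequency of each bit pattern has mean $2^{-k'}$ and variance at most $k^22^{-k'}/r$. Summing over patterns and averaging over the indices gives
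$$\mathbb E\,M_k(X_w,X_{w'})\le k\sqrt{2^k/r}=o(1).$$
Markov's inequality finishes the proof. ∎

### A.5 Proof of Corollary 12

The entries of $\Gamma$ generate a countable field, which embeds in $\mathbb C$. Passing to the image of $\Gamma$ in $G$ cannot decrease the norm, and preimages of solvable subgroups are solvable. So assume $\Gamma\le G$.

Let $\beta$ be the supremum of the masses of pencils, and let $\delta=\beta^{1/(c_0+1)}$. For every finite $F\subset\Gamma$,
$$\sum_g\mu(g)|gF\cap F|\le(\delta+\delta^{-c_0}\beta)|F|=2\delta|F|.$$
This follows from Theorem 6 if $\delta\le\frac12$, and is trivial otherwise.

Let $f\ge0$ be a finitely supported unit vector in $\ell^2(\Gamma)$. Integrating over the level sets of $f^2$ gives
$$\sum_{g,x}\mu(g)\min\big(f(x),f(g^{-1}x)\big)^2\le2\delta .$$
The same sum with the maximum is at most 2. Cauchy–Schwarz gives $\langle\lambda(\mu)f,f\rangle\le2\sqrt\delta$. Applying this to the normalized sum of two nonnegative unit vectors yields $\|\lambda(\mu)\|\le8\sqrt\delta$.

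Hence $\beta\ge(\varepsilon/8)^{2c_0+2}$. Some pencil has mass at least $\beta/2$, and its intersection with $\Gamma$ is a coset of a point stabilizer, which is solvable. ∎
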